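# Limits of the additive model in pseudo-strata learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wu and Geng (2025) learn pseudo-strata from misclassification rewards. To identify the rewards, they write mean revenue in each principal stratum as a parametric function of a covariate $A$ plus an unrestricted function of the other covariates $C$, and they recommend a flexible basis for $A$. We study how much flexibility the data can support when the law of $(A,C)$ is comparable to a product law.

Suppose the share of always buyers among treated buyers is a smooth link, with nonvanishing derivative, of an additive index whose two parts range over intervals. An unrestricted effect of $A$ is then identifiable exactly when the link has nonconstant Schwarzian derivative. Probit identifies it and logit does not.

We next find minimax rates for one reward, the mean treated revenue of always buyers, in a randomized experiment with bounded revenue, known covariate law and known strata probabilities. Under an additive logit model with slope $b\ne0$ in a uniform $A$, a polynomial basis of degree $p$ has minimax error of order $\min\{1,(p+1)!\,(2/|b|)^{p+1}/\sqrt n\}$. Other models are also costly when the covariates are weak. Let the share be $W(\varepsilon A,\varepsilon C)$, with bounded, continuous scalar covariates and any smooth $W$ with nonzero first partial derivatives. A cubic basis then requires a sample size of order at least $\varepsilon^{-8}$, and this order is attained. With a quartic basis, the exact order is $\varepsilon^{-10}$ for generic $W$.

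Finally, we construct two indistinguishable populations in which the pseudo-strata policy is, respectively, the best and the worst possible.

**Keywords:** additive model, minimax lower bound, principal stratification, weak identification

## 1 Introduction

### 1.1 Background and Main Contributions

A user who buys after seeing an ad is either an always buyer, who would have bought anyway, or a persuadable buyer. The revenue observed among such users mixes the two strata. Pseudo-strata learning (Luo, Wu and Geng, 2025; henceforth LWG) must separate this mixture, because its rewards are averages within strata.

LWG separate it with an additive model in which the effect of $A$ lies in the span of known functions $q(A)$. Their Theorem 2 gives a sufficient condition for identification. Their Theorem 3 transfers assumed convergence rates for the stratum means to the rewards. They advise using polynomials or splines for $q$, and list more flexible models as future work. We ask how far these results can be taken in that direction. There are four contributions.

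(i) For smooth strata probabilities that vary with both covariates, removing the restriction on the effect of $A$ leaves at most two unidentified directions. We characterize when there are two, and decide identification for every index model in this class (Theorem 1).

(ii) For additive logit models, we determine the minimax error uniformly over bases with bounded projections. The better the basis approximates the $A$-factor of the strata odds or its reciprocal, the larger the error (Theorem 2). For polynomials it grows factorially with the degree (Corollary 1).

(iii) For scalar covariates of strength $\varepsilon$, we prove the sample size bound $\varepsilon^{-8}$ for every smooth model with nonzero main effects and every basis containing the cubics. We obtain exact exponents for index models and for generic models (Theorem 3). Under an exclusion restriction, order $\varepsilon^{-2}$ suffices.

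(iv) We show that an unidentified direction can reverse the pseudo-strata policy for almost every user (Proposition 2). Such a direction is present in the mean model of the main simulation of LWG (Example 1).

### 1.2 Related Work

Ding et al. (2011) and Jiang, Ding and Geng (2016) identified stratum means using a covariate excluded from the outcome model. Wang, Zhou and Richardson (2017) and Jiang and Ding (2021) allowed a direct effect under no-interaction or parametric restrictions. The closest work is LWG, where the direct effect may differ between strata. These papers rely on relevance or rank conditions and do not give minimax lower bounds. Recent work on violations of principal ignorability instead studies partial identification and sensitivity bounds (Wu and Antonelli, 2024; Chen, Harhay and Li, 2026; Park, Lu and Yang, 2026).

Miao, Ding and Geng (2016) found a contrast between logit and probit in a different problem, normal outcomes that are missing not at random. Our weak-covariate sequences follow the idea of Staiger and Stock (1997). The reduction of a minimax problem to a least favorable direction is standard (Donoho and Liu, 1991; Tsybakov, 2009).

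The functional equation behind Theorem 1 asks when a function is a ratio of two additive functions. It belongs to classical web geometry (Blaschke and Bol, 1938), and equations of this type with an additive index were studied by Lundberg (1999). Its exceptional solutions are analogous to the flexible bipartite frameworks on a conic of Bolker and Roth (1980). We give a short proof but claim no novelty for the solution of the equation. The new results are its statistical consequences and the rates in Theorems 2 and 3.

## 2 Notation and Setup

We observe $n$ independent copies of $(X,Z,S,Y)$. Here $X=(A,C)$ is the covariate vector, $Z$ the treatment, $S$ the purchase indicator and $Y\ge0$ the revenue. The potential values are $S_z$ and $Y_z$, with $Y_z=0$ when $S_z=0$. The principal stratum is $G=S_0S_1\in\{00,01,10,11\}$. Write

$$
\pi_g(X)=\operatorname{pr}(G=g\mid X),\qquad \mathcal L_{z,g}(X)=\mathbb E(Y_z\mid G=g,X).
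$$

We take treatment costs to be zero, as in the simulations of LWG. The policy for label $g$ is $\rho(g,X)=\mathbb I\{\mathcal L_{1,g}(X)\ge\mathcal L_{0,g}(X)\}$. The misclassification reward is

$$
\mathcal R(\tilde g\mid g)=\mathbb E\big[\rho(\tilde g,X)\mathcal L_{1,g}(X)+\{1-\rho(\tilde g,X)\}\mathcal L_{0,g}(X)\mid G=g\big].
$$

The pseudo-stratum $G^*$ maximizes $h_{\tilde g}(X)=\sum_g\mathcal R(\tilde g\mid g)\pi_g(X)$ over $\tilde g$, and the induced policy is $\rho(G^*,X)$. Since $\rho(01,X)=1$, one of the rewards is

$$
R:=\mathcal R(01\mid 11)=\mathbb E(Y_1\mid G=11).
$$

This is our estimation target.

**Assumption 1.** $Z$ is independent of $(S_0,S_1,Y_0,Y_1)$ given $X$, $0<\operatorname{pr}(Z=1\mid X)<1$, and the odds ratio $\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})$ is known.

Assumption 1 identifies the functions $\pi_g$ (LWG, Section 4). Next, let $\mathcal Q$ be a linear space of square-integrable functions of $A$ that contains the constants.

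**Assumption 2 (Additive model).** Every $\mathcal L_{z,g}$ belongs to $\mathcal H_{\mathcal Q}=\{u(A)+v(C):u\in\mathcal Q,\ v\in L^2\}$.

The model of LWG has $\mathcal Q=\operatorname{span}\{1,q_1,\dots,q_p\}$. Taking $\mathcal Q$ to be the constants gives the exclusion restriction, and $\mathcal Q=L^2$ leaves the effect of $A$ unrestricted.

**Assumption 3.** The law of $X$ has a density, bounded above and away from zero, with respect to the product of the laws of $A$ and $C$. The functions $\pi_{11}$ and $\pi_{01}$ are bounded away from zero.

We write $\|\cdot\|$ for the $L^2$ norm under this product law. It is equivalent to the $L^2$ norm under the law of $X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, $\mathcal Q$ or $\varepsilon$. Smooth means infinitely differentiable.

Let $\omega=\pi_{11}/(\pi_{11}+\pi_{01})$ be the share of always buyers among treated buyers. For a pair $\ell=(\ell_{11},\ell_{01})\in\mathcal H_{\mathcal Q}^2$, define

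$$
M\ell=\omega\ell_{11}+(1-\omega)\ell_{01}=\omega D+B,\qquad D=\ell_{11}-\ell_{01},\quad B=\ell_{01}.\tag{1}
$$

Then $\mathbb E(Y\mid Z=1,S=1,X)=M(\mathcal L_{1,11},\mathcal L_{1,01})$. The control arm has the same form, with $\pi_{10}$ in place of $\pi_{01}$.

## 3 Identification Results

Take $\mathcal Q=L^2$, and let $\mathcal N$ be the null space of $M$. For a smooth $F$ with nonvanishing derivative, put

$$
V_F=\varphi''/\varphi,\qquad \varphi=|F'|^{-1/2}.
$$

The Schwarzian derivative of $F$ is $-2V_F$.

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\mathcal Q=L^2$ and $\omega=W\{\alpha(A),\beta(C)\}$. Let the supports of $\alpha(A)$ and $\beta(C)$ be nondegenerate compact intervals $I$ and $J$. Let $W$ be smooth on $I\times J$, with partial derivatives $W_a$ and $W_c$ nowhere zero. Then:*

*(a) $\dim\mathcal N\le2$, and $(\mathcal L_{1,11},\mathcal L_{1,01})$ is identifiable if and only if $\mathcal N=\{0\}$.*

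*(b) If $W(a,c)=F(a+c)$, then $\dim\mathcal N=2$ when $V_F$ is constant on $I+J$, and $\mathcal N=\{0\}$ otherwise.*

*(c) In general, $\dim\mathcal N=2$ if and only if $W(a,c)=F\{\xi(a)+\zeta(c)\}$ for smooth $\xi,\zeta,F$ with $V_F$ constant.*

Direct calculation gives the following for the usual links.

| Link | $F(t)$ | $V_F(t)$ | Identifiable |
|---|---|---|---|
| identity | $t$ | $0$ | no |
| log | $e^t$ | $1/4$ | no |
| logit | $e^t/(1+e^t)$ | $1/4$ | no |
| probit | $\Phi(t)$ | $1/2+t^2/4$ | yes |
| complementary log-log | $1-\exp(-e^t)$ | $(1+e^{2t})/4$ | yes |

Thus the known basis $q$ can be dropped altogether for some links. However, the multinomial logit model used by LWG makes $\operatorname{logit}\omega$ additive, and so has the largest possible null space.

## 4 Estimation and Minimax Rates

Fix the law of $X$ and the functions $\pi_g$. Let $\mathcal P$ contain all populations with these ingredients that satisfy Assumption 2, have $0\le Y_z\le1$, and assign $Z$ by an independent fair coin. The minimax error is

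$$
\mathcal E_n=\inf_{\hat R}\ \sup_{P\in\mathcal P}\ \mathbb E_P|\hat R-R|.
$$

Estimators may use the fixed ingredients, so our lower bounds also hold when these are unknown. The lower bounds apply to the whole reward matrix, which contains $R$. They also apply to $\mathbb E(Y_1-Y_0\mid G=11)$, because the proofs hold the control arm fixed.

### 4.1 Estimation Procedure

All our upper bounds are attained by the following estimator.

*Step 1.* Let $\hat\pi_{11}$ and $\hat\pi_{01}$ be the true strata probabilities, or estimates from an independent sample.

*Step 2.* Find the function $\Psi(X)$ of least second moment such that

$$
\mathbb E\{\Psi\cdot(\hat\pi_{11}\ell_{11}+\hat\pi_{01}\ell_{01})\}=\mathbb E(\hat\pi_{11}\ell_{11})/\mathbb E(\hat\pi_{11})\quad\text{for all }\ell\in\mathcal H_{\mathcal Q}^2.\tag{2}
$$

The expectations are over the known law of $X$. Set $\Psi=0$ if there is no solution.

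*Step 3.* Let $\hat R$ be the sample mean of $2ZY\Psi(X)$, truncated to $[0,1]$.

Its error is governed by

$$
\sigma=\inf_{0\ne\ell\in\mathcal H_{\mathcal Q}^2}\frac{\|M\ell\|}{\|\ell_{11}\|+\|\ell_{01}\|}.
$$

**Proposition 1.** *Suppose Assumption 3 holds and $\sigma>0$. Let $\Delta=\max_{g\in\{11,01\}}\|\hat\pi_g-\pi_g\|_\infty$. Then, uniformly over $\mathcal P$,*

$$
\mathbb E|\hat R-R|\lesssim (n^{-1/2}+\mathbb E\Delta)/\sigma .
$$

In particular, $\mathcal E_n\lesssim\min\{1,1/(\sqrt n\,\sigma)\}$. The rates below are therefore also attained with estimated strata probabilities whenever $\mathbb E\Delta\lesssim n^{-1/2}$. No smoothness of the outcome means is needed.

### 4.2 Logistic Models

Here $A$ and $C$ may be discrete or continuous, and of any dimension.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\operatorname{logit}\omega=\alpha(A)+\beta(C)$, with both terms bounded and nonconstant. Let $\mathcal Q$ be a finite-dimensional space of bounded functions, with orthogonal projection $P_{\mathcal Q}$. Put*

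$$
\delta=\min_\pm\|e^{\pm\alpha}-P_{\mathcal Q}e^{\pm\alpha}\|,\qquad \Lambda=1+\max_\pm\|P_{\mathcal Q}e^{\pm\alpha}\|_\infty .
$$

*Then $R$ is identifiable if and only if $\delta>0$, and*

$$
\min\Big\{\frac1\Lambda,\frac1{\sqrt n\,\delta}\Big\}\lesssim\mathcal E_n\lesssim\min\Big\{1,\frac1{\sqrt n\,\delta}\Big\}.
$$

The bounds match when $\Lambda$ is bounded, and the effective sample size is then $n\delta^2$. All the information about $R$ comes from the failure of the basis to approximate $e^{\alpha}$ and $e^{-\alpha}$.

**Corollary 1.** *In Theorem 2, let $A$ be uniform on $[-1,1]$ and $\alpha(A)=bA$ for a fixed $b\ne0$. Let $\mathcal Q$ be the polynomials of degree at most $p$. Uniformly in $n\ge1$ and $p\ge0$,*

$$
\mathcal E_n\asymp\min\Big\{1,\frac{(p+1)!\,(2/|b|)^{p+1}}{\sqrt n}\Big\}.
$$

Every fixed degree permits a root-$n$ rate. By Stirling's formula, however, uniformly consistent estimation requires $p\le\{1/2+o(1)\}\log n/\log\log n$.

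### 4.3 Weak Covariates

Theorem 1 might suggest that the difficulty is confined to a few links. To compare general models, let

$$
\omega(X)=W(\varepsilon A,\varepsilon C),\tag{3}
$$

where $W$ is smooth near the origin, $0<W(0,0)<1$, and $W_a(0,0)W_c(0,0)\ne0$. This includes generalized linear models with slopes of order $\varepsilon$.

In the local coordinates $\bar a=W(a,0)-W(0,0)$ and $\bar c=W(0,c)-W(0,0)$, the Taylor series of $W$ has the form

$$
W(0,0)+\bar a+\bar c+\sum_{i,j\ge1}w_{ij}\bar a^i\bar c^j.\tag{4}
$$

Write $r_k=\min\{1,1/(\sqrt n\,\varepsilon^k)\}$.

**Theorem 3.** *Let $A$ and $C$ be bounded real variables with infinite supports and a fixed joint law. Suppose (3) and Assumptions 1–3 hold, with the bounds in Assumption 3 independent of $\varepsilon$. For all sufficiently small $\varepsilon>0$ and all $n$:*

*(a) If $\mathcal Q$ contains the polynomials of degree at most 3, then $\mathcal E_n\gtrsim r_4$.*

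*(b) Let $W(a,c)=F(a+c)$, and suppose $V_F-V_F(0)$ has a zero of finite order $j$ at $0$. If $\mathcal Q$ contains the polynomials of degree at most $j+2$, then $\mathcal E_n\asymp r_{j+3}$.*

*(c) Suppose $w_{12}\ne w_{21}$ and $\mathcal Q$ contains the polynomials of degree at most 4. Then $\mathcal E_n\gtrsim r_5$. Moreover, $\mathcal E_n\asymp r_5$ except possibly for one value of $w_{32}$, determined by the $w_{ij}$ with $i+j\le4$.*

By (a), reaching a small fixed error requires $n\gtrsim\varepsilon^{-8}$ in every model of the form (3). By (b), this order is exact for the complementary log-log link, and for probit with a nonzero intercept. Probit with zero intercept needs order $\varepsilon^{-10}$. By (c), so does every $W$ whose Taylor coefficients through degree five lie in a dense open set. This is what we mean by generic.

The upper bounds allow $\mathcal Q=L^2$. In these examples, therefore, a cubic or quartic effect of $A$ already costs as much, up to constants, as an unrestricted one.

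**Remark 1.** Under the exclusion restriction, $D$ and $B$ in (1) depend only on $C$. Taking the variance over $A$ under the product law gives $\|\omega D+B\|\gtrsim\varepsilon\|D\|$, and so $\sigma\gtrsim\varepsilon$. A sample size of order $\varepsilon^{-2}$ then suffices.

## 5 Consequences for Pseudo-Strata

Condition (5) of LWG requires $\pi_{11},\pi_g,q(A)\pi_{11},q(A)\pi_g$ to be linearly independent, for $g=01$ and for $g=10$. It is stated for functions of $X$, whereas their proof uses independence as functions of $A$ at each fixed value of $C$. The stronger version does identify the means. The following constructions show that the weaker one does not.

**Example 1.** The main simulation of LWG has independent normal covariates, a sensitivity parameter $\eta$, and

$$
\frac{\pi_{11}}{\pi_{01}}=e^{\eta-0.3-A+0.5C},\qquad \frac{\pi_{11}}{\pi_{10}}=e^{\eta+0.4+A-C},
$$

$$
\mathcal L_{1,11}=e^{1+A}+e^{1+0.5C},\qquad \mathcal L_{1,01}=e^{1+A}+e^{1.5+1.15C}.
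$$

The additive model holds with $q(A)=e^A$. After division by $\pi_g$, each list in condition (5) consists of four exponentials with distinct exponent vectors. Each list is therefore independent as functions of $X$.

For $0\le t\le1$, however, the means

$$
\mathcal L_{1,11}-te^{A},\qquad \mathcal L_{1,01}+te^{\eta-0.3+0.5C}
$$

are positive, lie in the model, and have the same image under $M$. Choose a function $K(X)$ exceeding all of them, and let $Y_1$ take values in $\{0,K(X)\}$ with these means. The observed law is then the same for all $t$, while $R$ decreases by $t\,\mathbb E(e^A\mid G=11)$.

This example keeps the strata probabilities and means of that simulation but changes its noise. It does not contradict the reported numerical results, which fit a parametric form for the effect of $C$.

**Proposition 2.** *There are two populations satisfying Assumptions 1–3 with $q(A)=e^A$, odds ratio one and $0\le Y\le1$, and satisfying condition (5) of LWG as functions of $X$, such that:*

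*(a) they have the same observed law;*

*(b) $\rho(G^*,X)$ is the unique revenue-maximizing policy based on $X$ in the first, and the unique revenue-minimizing one in the second.*

*Uniqueness is up to null sets, and ties in $G^*$ may be broken arbitrarily.*

## 6 Discussion

Stratum-specific effects of $A$ are expensive even when they are identifiable. Under an additive logit model, enlarging the basis removes the information that separates the strata. Under (3), a cubic basis raises the required sample size from at most order $\varepsilon^{-2}$ to at least order $\varepsilon^{-8}$. These limits concern quantities defined through the strata. The revenue of any given policy based on $X$ remains identified by Assumption 1.

One remedy is to give the two strata a common effect of $A$, in the spirit of Wang, Zhou and Richardson (2017). By (S3) below, under an additive logit model the $A$-part of $D$ in any null direction is $se^{-\alpha}+te^{\alpha}$. If $\alpha(A)$ has at least three support points, this is constant only when $s=t=0$. A common effect of $A$ can then be unrestricted without losing identification.

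Some cases remain open. Our upper bounds use a known covariate law and do not cover the rewards $\mathcal R(11\mid g)$, which involve an unknown threshold. For non-index models with $w_{12}=w_{21}$, we give only the lower bound in Theorem 3(a). Finally, (3) excludes interactions of the same order as the main effects.

# Supplementary Material

## S1 Preliminaries

**Lemma S1.** *Suppose $\ell\in\mathcal H_{\mathcal Q}^2$ has both components bounded by $K$ in absolute value, and $\|M\ell\|\le\nu$. Then*

$$
\mathcal E_n\gtrsim|\mathbb E(\ell_{11}\mid G=11)|\,\min\{1/K,\ 1/(\sqrt n\,\nu)\}.
$$

*If $\nu=0$, there are two populations with the same observed law whose treated means differ by a nonzero multiple of $\ell$.*

*Proof.* Let $s=\kappa\min\{1/K,1/(\sqrt n\nu)\}$, where $0<\kappa\le1/4$. Under $P_\pm$, let $Y_1$ given $X$ and $G=g\in\{11,01\}$ be Bernoulli with mean $1/2\pm s\ell_g(X)$. Under both laws, let $Y_0$ be $S_0$ times an independent fair coin. Both laws belong to $\mathcal P$.

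The observed laws differ only in the distribution of $Y$ given $X$ and $Z=S=1$. This is Bernoulli with mean $1/2\pm sM\ell\in[1/4,3/4]$. The last assertion follows, for any treatment assignment probabilities.

The Kullback–Leibler divergence between the two samples is $\lesssim ns^2\nu^2\le\kappa^2$. For small fixed $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then has error at least $|R(P_+)-R(P_-)|/4$ under one of the two laws. This equals $s|\mathbb E(\ell_{11}\mid G=11)|/2$. ∎

Let $\Pi$ be the orthogonal projection, under the product law, onto the complement of the additive functions. Writing $f^\circ=f-\mathbb Ef$, we have $\Pi\{f_1(A)f_2(C)\}=f_1^\circ f_2^\circ$.

**Lemma S2.** *Fix nonconstant $x(A),y(C)\in L^2$. If $f_1(A),f_2(C)\in L^2$ and $\|\Pi(f_1y+xf_2)\|\le\nu$, then there are real $s,t,\lambda$ with*

$$
\|f_1-s-\lambda x\|+\|f_2-t+\lambda y\|\lesssim\nu.
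$$

*Proof.* Decompose orthogonally $f_1^\circ=\lambda x^\circ+f_1^\perp$ and $f_2^\circ=\lambda'y^\circ+f_2^\perp$. Then

$$
\Pi(f_1y+xf_2)=(\lambda+\lambda')x^\circ y^\circ+f_1^\perp y^\circ+x^\circ f_2^\perp.
$$

The three terms are orthogonal, so $|\lambda+\lambda'|+\|f_1^\perp\|+\|f_2^\perp\|\lesssim\nu$. Choose $s$ and $t$ to match the means. ∎

We also need a Taylor calculation. Call a monomial *mixed* if it involves both variables. In the coordinates of (4), let $D=d+\sum_{i\ge1}u_i\bar a^i+\sum_{j\ge1}v_j\bar c^j$. The coefficient of the mixed monomial $\bar a^i\bar c^j$ in $WD$ is

$$
\tau_{ij}=dw_{ij}+\sum_{l=1}^{i-1}u_lw_{i-l,j}+\sum_{l=1}^{j-1}v_lw_{i,j-l}+u_i\mathbb I(j=1)+v_j\mathbb I(i=1).
$$

In particular,

$$
\begin{aligned}
\tau_{11}&=dw_{11}+u_1+v_1,\\
\tau_{22}&=dw_{22}+u_1w_{12}+v_1w_{21},\\
\tau_{32}&=dw_{32}+u_1w_{22}+u_2w_{12}+v_1w_{31}.
\end{aligned}\tag{S1}
$$

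Given $d,u_1,v_1$, we can successively choose $u_2,v_2,u_3,v_3$ so that $\tau_{21}=\tau_{12}=\tau_{31}=\tau_{13}=0$. We call the resulting cubic in $(\bar a,\bar c)$ the *completion* of $(d,u_1,v_1)$.

## S2 The proof of Theorem 1

*Reduction to smooth functions.* Suppose $\omega D+B=0$ almost surely, where $D=u(A)+v(C)$ and $B=\tilde u(A)+\tilde v(C)$. By Assumption 3 and Fubini's theorem, the equation holds for almost every $C$ at two values of $A$ with distinct values of $\alpha$ in $I$.

These are two linear equations for $v(C)$ and $\tilde v(C)$. Their determinant never vanishes, because $W_a\ne0$. Thus $v$ and $\tilde v$ are almost surely smooth functions of $\beta(C)$. Likewise, $u$ and $\tilde u$ are smooth functions of $\alpha(A)$.

By continuity, $\mathcal N$ is isomorphic to the space of smooth $D=u(a)+v(c)$ on $I\times J$ for which $WD$ is additive. That condition reads

$$
(WD)_{ac}=W_{ac}(u+v)+W_cu'+W_av'=0.\tag{S2}
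$$

*Part (a).* Suppose a solution has $D=D_a=0$ at an interior point $(a_0,c_0)$. Normalize $u(a_0)=v(c_0)=0$. Equation (S2) at that point gives $v'(c_0)=0$. Along $c=c_0$ it becomes $W_cu'+W_{ac}u=0$, so $u\equiv0$. Similarly $v\equiv0$. Hence evaluation of $(D,D_a)$ at any interior point is injective, and $\dim\mathcal N\le2$.

If $\mathcal N=\{0\}$, the observed regression determines both means. Otherwise $\mathcal N$ has a nonzero bounded element, and Lemma S1 shows that identification fails.

*Part (b).* Equation (S2) is now $F''D+F'(D_a+D_c)=0$. Since $F''/F'=-2\varphi'/\varphi$, this says that $(\partial_a+\partial_c)\{D/\varphi(a+c)\}=0$. Equivalently,

$$
D=\varphi(a+c)\psi(a-c)
$$

for some function $\psi$. Here $D_{ac}=\varphi''\psi-\varphi\psi''$, so $D$ is additive exactly when

$$
\psi''(a-c)=V_F(a+c)\,\psi(a-c).
$$

If $V_F$ is constant, the solutions form a two-dimensional space.

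Conversely, suppose there is a nonzero solution. Holding $a+c$ fixed shows that $\psi$ solves a linear second-order equation near each interior point of its domain. The set of interior points where $\psi=\psi'=0$ is therefore open and closed, hence empty. So the interior zeros of $\psi$ are isolated.

For each interior $t\in I+J$, we can thus choose an interior point with $a+c=t$ and $\psi(a-c)\ne0$. Holding $a-c$ fixed shows that $V_F$ is constant near $t$. It is therefore constant on $I+J$.

*Part (c).* Sufficiency follows from (b) after changing coordinates to $(\xi,\zeta)$. For necessity, suppose $\dim\mathcal N=2$, and form the expansion (4) about any interior point. The evaluation map in (a) is bijective, so some solution has $d=0$ and $u_1=1$. All its $\tau_{ij}$ vanish. By (S1), $v_1=-1$ and $w_{12}=w_{21}$.

Differentiating (4) gives, at that point,

$$
\partial_a\partial_c\log|W_a/W_c|=2(w_{21}-w_{12})W_aW_c=0.
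$$

Since the point was arbitrary, $W_a/W_c=\xi'(a)/\zeta'(c)$ for smooth $\xi,\zeta$ with nonvanishing derivatives. In these coordinates $W_\xi=W_\zeta$ on a rectangle, so $W=F(\xi+\zeta)$. Part (b) shows that $V_F$ is constant. ∎

## S3 The proof of Proposition 1

Condition on $\hat\pi$, and note that $\sigma\le1$. Suppose first that $\Delta\le\kappa\sigma$, for a small constant $\kappa>0$. Since $\pi_{11}\ell_{11}+\pi_{01}\ell_{01}=(\pi_{11}+\pi_{01})M\ell$, Assumption 3 gives

$$
\|\hat\pi_{11}\ell_{11}+\hat\pi_{01}\ell_{01}\|\gtrsim\sigma(\|\ell_{11}\|+\|\ell_{01}\|),\qquad \mathbb E(\hat\pi_{11})\gtrsim1.
$$

The right side of (2) is thus a well-defined linear functional of $\hat\pi_{11}\ell_{11}+\hat\pi_{01}\ell_{01}$, with norm $\lesssim1/\sigma$. By the Riesz representation theorem, (2) has a solution with $\|\Psi\|\lesssim1/\sigma$.

We have $\mathbb E(2ZY\mid X)=\pi_{11}\mathcal L_{1,11}+\pi_{01}\mathcal L_{1,01}$, and both means lie in $[0,1]$. By (2), the untruncated estimator has absolute bias $\lesssim\Delta\|\Psi\|+\Delta$. Its standard deviation is $\lesssim\|\Psi\|/\sqrt n$. Truncation cannot increase the error.

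If instead $\Delta>\kappa\sigma$, the error is at most $1\le\Delta/(\kappa\sigma)$. Averaging over $\hat\pi$ completes the proof. ∎

## S4 The proofs of Theorem 2 and Corollary 1

Put $x=e^{\alpha(A)}$ and $y=e^{\beta(C)}$, so that $M\ell=(1-\omega)(xy\,\ell_{11}+\ell_{01})$.

*Upper bound.* Let $\ell\in\mathcal H_{\mathcal Q}^2$, with $\ell_{11}=u(A)+v(C)$ and $\nu=\|M\ell\|$. Since $\Pi\ell_{01}=0$, we have $\|\Pi\{(xu)y+x(yv)\}\|\lesssim\nu$. Lemma S2 gives $u=s/x+\lambda+O(\nu)$ and $v=t/y-\lambda+O(\nu)$, with errors measured in $\|\cdot\|$. Consequently, for any $\mathcal Q$,

$$
\ell_{11}=s/x+t/y+O(\nu),\qquad \ell_{01}=-sy-tx+O(\nu).\tag{S3}
$$

Averaging over $C$ under the product law is a contraction that maps $\mathcal H_{\mathcal Q}$ into $\mathcal Q$. Applying it to (S3) gives

$$
|s|\operatorname{dist}(1/x,\mathcal Q)+|t|\operatorname{dist}(x,\mathcal Q)\lesssim\nu.
$$

Since $\delta\lesssim1$, it follows that $\delta(\|\ell_{11}\|+\|\ell_{01}\|)\lesssim\nu$. Thus $\sigma\gtrsim\delta$. This gives identification when $\delta>0$, and Proposition 1 gives the upper bound.

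*Lower bound.* The following two pairs lie in $\mathcal H_{\mathcal Q}^2$:

$$
\begin{aligned}
\ell^+&=(1/y,\,-P_{\mathcal Q}x),& M\ell^+&=(1-\omega)(x-P_{\mathcal Q}x),\\
\ell^-&=(P_{\mathcal Q}(1/x),\,-y),& M\ell^-&=\omega\{P_{\mathcal Q}(1/x)-1/x\}.
\end{aligned}
$$

Choose the pair corresponding to the minimum in $\delta$. Its components are $O(\Lambda)$ in supremum norm, and $\|M\ell\|\le\delta$. Its first component is within distance $\delta$ of $1/x$ or $1/y$, both of which are bounded away from zero.

There is therefore a constant $\delta_0>0$ such that $\mathbb E(\ell_{11}\mid G=11)\gtrsim1$ whenever $\delta\le\delta_0$. In this case Lemma S1 gives the lower bound, and shows that $R$ is not identifiable when $\delta=0$. If $\delta>\delta_0$, apply Lemma S1 to $\ell=(1,0)$ to obtain $\mathcal E_n\gtrsim n^{-1/2}\gtrsim1/(\sqrt n\,\delta)$. ∎

*Proof of Corollary 1.* By Rodrigues' formula and integration by parts, the $k$th orthonormal Legendre coefficient of $e^{\pm bA}$ has absolute value

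$$
\frac{\sqrt{2k+1}\,|b|^k}{2^kk!}\,\mathbb E\{e^{\pm bA}(1-A^2)^k\}\asymp\frac{(|b|/2)^k}{k!}.
$$

Here we used $\mathbb E\{(1-A^2)^k\}\asymp(2k+1)^{-1/2}$. Summing the squares over $k>p$ gives $\delta\asymp(|b|/2)^{p+1}/(p+1)!$. The $k$th orthonormal polynomial is bounded by $\sqrt{2k+1}$, so summing over $k\le p$ gives $\Lambda\lesssim1$. Now apply Theorem 2. ∎

## S5 The proof of Theorem 3

### S5.1 From Taylor coefficients to rates

Say that a smooth additive function $D$ has *order* $k$ if the Taylor series of $WD$ has no mixed monomial of degree below $k$. Say that it has *strict order* $k$ if, in addition, the series contains a monomial of degree $k$ divisible by $a^2c^2$. Both properties are preserved by separate smooth changes of the two coordinates that fix the origin, since these only rescale the mixed monomials of lowest degree.

Write $\lambda_1=W_a(0,0)$ and $\lambda_2=W_c(0,0)$.

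**Lemma S3.** *Let $D_0$ be smooth and additive, with $D_0(0,0)=1$. The following hold for sufficiently small $\varepsilon$.*

*(i) If $D_0$ has order $k$ and $\mathcal Q$ contains the polynomials of degree at most $k-1$, then $\mathcal E_n\gtrsim r_k$.*

*(ii) Suppose $D_0$ has strict order $k$. Suppose also that a smooth additive $D_1$ vanishes at the origin, has gradient there equal to a nonzero multiple of $(\lambda_1,-\lambda_2)$, and has strict order $k_1$, where $k_1\ne k$ and $k_1\le k+1$. Then $\sigma\gtrsim\varepsilon^k$ and $\mathcal E_n\lesssim r_k$ for every $\mathcal Q$.*

*Proof.* (i) Define the additive function

$$
B_0(a,c)=(WD_0)(0,0)-(WD_0)(a,0)-(WD_0)(0,c).
$$

Then $WD_0+B_0=O\{(|a|+|c|)^k\}$. This remains true when $D_0$ and $B_0$ are replaced by their Taylor polynomials $\tilde D$ and $\tilde B$ of degree $k-1$.

Take $\ell_{11}=(\tilde D+\tilde B)(\varepsilon X)$ and $\ell_{01}=\tilde B(\varepsilon X)$. This pair lies in $\mathcal H_{\mathcal Q}^2$, is uniformly bounded, and has $\|M\ell\|\lesssim\varepsilon^k$. Also, $\ell_{11}\to1-W(0,0)>0$ uniformly as $\varepsilon\to0$. Lemma S1 gives the claim.

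(ii) Let $\mathcal K=\operatorname{span}\{1,\lambda_1A-\lambda_2C\}$. For additive $H=u(A)+v(C)\in L^2$, define

$$
TH=\Pi\{(\lambda_1A+\lambda_2C)H\}=\Pi(\lambda_2Cu+\lambda_1Av).
$$

Lemma S2, with $x=\lambda_1A$ and $y=\lambda_2C$, gives $\|TH\|\gtrsim\|H\|$ whenever $H\perp\mathcal K$.

Let $P_0$ and $P_1$ be the mixed homogeneous parts of $WD_0$ and $WD_1$ of degrees $k$ and $k_1$, evaluated at $X$. We claim that, for all real $s,t$ and all additive $H\perp\mathcal K$,

$$
\|s\Pi P_0+t\Pi P_1+TH\|\gtrsim|s|+|t|+\|H\|.\tag{S4}
$$

To see this, let $\Pi_2$ be the tensor product of the projections onto $\{1,A\}^\perp$ and $\{1,C\}^\perp$. Then $\Pi_2\Pi=\Pi_2$ and $\Pi_2T=0$. Moreover, $\Pi_2$ annihilates $A^iC^j$ when $\min(i,j)\le1$. The functions $\Pi_2(A^iC^j)$ with $i,j\ge2$ are linearly independent, because both supports are infinite.

Since the orders are strict and $k\ne k_1$, the functions $\Pi_2P_0$ and $\Pi_2P_1$ are linearly independent. Applying $\Pi_2$ therefore bounds $|s|+|t|$ by a constant times the left side of (S4). The triangle inequality gives the same bound for $\|TH\|$, and hence for $\|H\|$. This proves (S4).

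As $\varepsilon\to0$, the functions $D_0(\varepsilon X)$ and $D_1(\varepsilon X)/\varepsilon$ converge uniformly to a basis of $\mathcal K$. For small $\varepsilon$, every additive $D\in L^2$ can thus be written as

$$
D=sD_0(\varepsilon X)+tD_1(\varepsilon X)/\varepsilon+H,\qquad H\perp\mathcal K,
$$

where $H$ is additive and $\|D\|\lesssim|s|+|t|+\|H\|$. Since $\Pi$ removes additive functions, Taylor's theorem gives

$$
\Pi(\omega D)=s\varepsilon^k\{\Pi P_0+O(\varepsilon)\}+t\varepsilon^{k_1-1}\{\Pi P_1+O(\varepsilon)\}+\varepsilon TH+O(\varepsilon^2\|H\|).
$$

Apply (S4) to $(s\varepsilon^k,t\varepsilon^{k_1-1},\varepsilon H)$. The remainders are smaller than the resulting bound by a factor $O(\varepsilon)$. Because $k_1-1\le k$, every additive $B$ satisfies

$$
\|\omega D+B\|\ge\|\Pi(\omega D)\|\gtrsim|s|\varepsilon^k+|t|\varepsilon^{k_1-1}+\varepsilon\|H\|\gtrsim\varepsilon^k\|D\|.
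$$

Finally, $\|B\|\le\|\omega D+B\|+\|D\|$. By (1), $\sigma\gtrsim\varepsilon^k$, and Proposition 1 applies. ∎

### S5.2 The proof of part (a)

Let $D_0$ be the completion of $(1,-w_{11},0)$. Then $\tau_{11}=\tau_{21}=\tau_{12}=0$, so $D_0$ has order 4. Apply Lemma S3(i). ∎

### S5.3 The proof of part (b)

Put $k=j+3\ge4$. Let $\varphi_0$ solve $\varphi_0''=V_F(0)\varphi_0$, with the same value and derivative at $0$ as $\varphi=|F'|^{-1/2}$. Then

$$
(\varphi-\varphi_0)''=V_F(0)(\varphi-\varphi_0)+\{V_F-V_F(0)\}\varphi.
$$

Comparing Taylor coefficients shows that $\varphi-\varphi_0$ has a zero of order exactly $j+2$.

Define $F_0$ near $0$ by $F_0(0)=F(0)$ and $F_0'=\operatorname{sign}\{F'(0)\}\varphi_0^{-2}$. Then $V_{F_0}\equiv V_F(0)$, and

$$
F(t)-F_0(t)=\gamma t^k+O(t^{k+1})\qquad\text{for some }\gamma\ne0.
$$

Let $\psi_0$ and $\psi_1$ solve $\psi''=V_F(0)\psi$, with $(\psi(0),\psi'(0))$ equal to $(1,0)$ and $(0,1)$ respectively. Set

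$$
D_i=\varphi_0(a+c)\psi_i(a-c)/\varphi_0(0),\qquad i=0,1.
$$

By the proof of Theorem 1(b), both $D_i$ and $F_0(a+c)D_i$ are additive. Also $D_0(0,0)=1$, while $D_1$ vanishes at the origin with gradient $(1,-1)$.

The mixed terms of $WD_i$ are therefore those of $\{F(a+c)-F_0(a+c)\}D_i$. The leading parts of these two functions are $\gamma(a+c)^k$ and $\gamma(a+c)^k(a-c)$. In the first, $a^2c^{k-2}$ has coefficient $\gamma k(k-1)/2$. In the second, $a^2c^{k-1}$ has coefficient $\gamma k(3-k)/2$. Both are nonzero, so the strict orders are $k$ and $k+1$. The two parts of Lemma S3 give $\mathcal E_n\asymp r_k$. ∎

### S5.4 The proof of part (c)

Set $d=1$. Since $w_{12}\ne w_{21}$, the equations $\tau_{11}=\tau_{22}=0$ in (S1) have a unique solution $(u_1,v_1)$. The completion $D_0$ of $(1,u_1,v_1)$ has order 5, and Lemma S3(i) gives $\mathcal E_n\gtrsim r_5$.

For this completion, $u_2=-w_{21}-u_1w_{11}$. By (S1), $D_0$ has strict order 5 whenever

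$$
w_{32}\ne-(u_1w_{22}+u_2w_{12}+v_1w_{31}).
$$

The right side depends only on the $w_{ij}$ with $i+j\le4$.

Let $D_1$ be the completion of $(0,1,-1)$. It vanishes at the origin and has gradient $(\lambda_1,-\lambda_2)$ in the original coordinates. It has $\tau_{11}=\tau_{21}=\tau_{12}=0$ and $\tau_{22}=w_{12}-w_{21}\ne0$, so its strict order is 4. Lemma S3(ii), with $k=5$ and $k_1=4$, gives $\mathcal E_n\lesssim r_5$. ∎
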